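\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bbm,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\identity}{\mathbbm{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\CSI}{\mathcal{C}_{\mathrm{SI}}}
\newcommand{\CPE}{\mathcal{C}_{\mathrm{PE}}}
\newcommand{\CE}{C_{\mathrm{E}}}
\newcommand{\dist}{\mathrm{dist}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Secrecy with Unreliable Entanglement Assistance:\\ Which Capacity Regions Are Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum wiretap channel with unreliable entanglement assistance has two capacity regions under semantic security: one when Eve may intercept the entanglement, and one when it may only be lost. We ask which pairs of regions can occur. The two regions are convex and nested, they have the same largest guaranteed rate, and in each of them a guaranteed bit can be exchanged for an excess bit. We prove that these are the only constraints, up to closure: every such pair is approximated arbitrarily well by the two capacity regions of a single finite-dimensional channel. If Eve receives the whole environment of the channel, there is a further constraint. Under loss, a guaranteed bit can then be exchanged for \emph{two} excess bits. Every pair that also obeys this rule is realized by such a channel to within 8 bits, whatever its size and shape.
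\end{abstract}

\section{Introduction}
Semantic security asks that an eavesdropper learn nothing about a message, whatever its distribution \cite{BTV}. Shared entanglement can raise the rate of secure communication, but its distribution may fail. Pereg, Deppe and Boche \cite{PDB} proposed a coding principle that tolerates such a failure. Alice sends a guaranteed message at rate $R$, which Bob always decodes, and an excess message at rate $R'$, which he decodes if his share of the entanglement has arrived.

Lederman and Pereg \cite{LP} combined this principle with semantic security. They distinguished two causes of failure:
\begin{enumerate}[1)]
\item \emph{Interception:} the missing share may be in Eve's hands.
\item \emph{Loss:} Eve is passive and never obtains the share.
\end{enumerate}
A wiretap channel $\mathcal N$ therefore has two capacity regions, $\CSI(\mathcal N)$ and $\CPE(\mathcal N)$. An inner bound on each is given in \cite{LP}. For the amplitude damping channel, the computed bounds look very different. The bound for loss beats time division, while the bound for interception has a disconnected boundary. The general behavior of the capacity region, including convexity, is left open there.

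Earlier work seeks formulas for a given channel. Qi, Sharma and Wilde \cite{QSW} found the capacity of degraded channels with reliable entanglement to which Eve also has access. A regularized formula for degraded channels under interception appears in \cite{LP1}. Without secrecy, Pereg \cite{Pereg} determined the region of entanglement-breaking channels. These results do not say what shapes the regions can take, or how much one region reveals about the other.

Here, we ask the inverse question: \emph{which pairs $(\CSI,\CPE)$ are possible?} To our knowledge, it has not been considered before. For general wiretap channels, we determine the closure of the set of possible pairs exactly. It is described by a few elementary conditions. For isometric channels, where Eve receives the whole environment, we determine the set to within 8 bits. One more condition appears, and only in the passive model: giving up a guaranteed bit always yields at least two excess bits. Under interception, one bit is all that can be promised.

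The main task is to build a channel with two prescribed regions, and to bound both regions against all block codes. We combine three components. The first supplies guaranteed rate, yet gains almost nothing from entanglement that may be intercepted. It is a variant of the channel of Leung, Li, Smith and Smolin \cite{LLSS}. The second is a public classical channel, which supplies excess rate under loss alone. The third supplies excess rate under interception. It must have almost no unassisted capacity, and almost \emph{all} of its entanglement-assisted capacity must survive interception. Otherwise, enlarging $\CSI$ would spoil the prescribed $\CPE$.

The third component is the main new construction. As in retro-correctable channels \cite{BDSS,SS}, the data undergo a random unitary that Bob can identify with the help of entanglement. For secrecy, we arrange that two disjoint parts of the entangled state can each identify it. This uses the shareability of antisymmetric states (cf.\ \cite{CSW}). Our bound on the unassisted rate uses a Majorana generating function that appears in the work of Leone and Bittel \cite{LB}.

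\section{Coding Definitions}
All systems are finite-dimensional, and logarithms are to base 2. We write $|A|$ for the dimension of $A$, $\pi_A$ for its maximally mixed state, and $[x]_+=\max(x,0)$. The Heisenberg--Weyl operators $\sigma_k$, $k\in\mathbb Z_q^2$, on a $q$-dimensional system $A$ satisfy
\begin{equation}
\frac1{q^2}\sum_k\sigma_k\rho_{AW}\sigma_k^\dagger=\pi_A\otimes\rho_W .
\label{eq:twirl}
\end{equation}
A wiretap channel is a quantum channel $\mathcal N_{A\to BE}$, with output $B$ for Bob and $E$ for Eve. It is \emph{isometric} if $\mathcal N(\rho)=V\rho V^\dagger$ for an isometry $V$. The model below is that of \cite{LP}.

\begin{definition}
A $(2^{nR},2^{nR'},n)$ code consists of
\begin{itemize}
\item a pure state on $G_AG_B$,
\item an encoding channel $G_A\to A^n$ for each pair of messages $m\in[1:2^{nR}]$ and $m'\in[1:2^{nR'}]$,
\item a POVM $\{D_{m,m'}\}$ on $B^nG_B$, and a POVM $\{D^*_m\}$ on $B^n$.
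\end{itemize}
\end{definition}

Let $\rho^{m,m'}_{B^nE^nG_B}$ be the state after encoding and transmission through $\mathcal N^{\otimes n}$. The code has error at most $\epsilon$ if, for all $m,m'$,
\begin{equation}
\Tr\big(D_{m,m'}\rho^{m,m'}_{B^nG_B}\big)\ge1-\epsilon
\quad\text{and}\quad
\Tr\big(D^*_m\rho^{m,m'}_{B^n}\big)\ge1-\epsilon .
\end{equation}

\section{Semantic Security}
\subsection{Security Under Interception}
A code is $\delta$-secure under interception if some state $\theta$ satisfies
\begin{equation}
\max_{m,m'}\tfrac12\big\|\rho^{m,m'}_{E^nG_B}-\theta_{E^nG_B}\big\|_1\le\delta .
\label{eq:security}
\end{equation}
A pair $(R,R')$ is achievable if, for all $\epsilon,\delta>0$ and all large $n$, there is a $\delta$-secure $(2^{nR},2^{nR'},n)$ code with error at most $\epsilon$. The closure of the set of achievable pairs is $\CSI(\mathcal N)$.

\subsection{Passive Eavesdropper}
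The region $\CPE(\mathcal N)$ is defined in the same way, with $G_B$ removed from \eqref{eq:security}.

\section{Main Results}
For $R_0\ge0$ and a function $f:[0,R_0]\to[0,\infty)$, let
\begin{equation}
\mathcal R(f)=\{(R,R'):\ 0\le R\le R_0,\ 0\le R'\le f(R)\}.
\end{equation}
We compare regions by the Hausdorff distance in the maximum norm, denoted by $\dist$.

\begin{definition}\label{def:adm}
Let $\kappa\in\{1,2\}$. The pair $(\mathcal R(f),\mathcal R(g))$ is \emph{$\kappa$-admissible} if
\begin{enumerate}[(a)]
\item $f$ and $g$ are continuous and concave on the same interval $[0,R_0]$,
\item $0\le f\le g$, and
\item the functions $x+f(x)$ and $\kappa x+g(x)$ are nonincreasing.
\end{enumerate}
\end{definition}
Condition (c) specifies exchange rates. Giving up one guaranteed bit yields at least one excess bit in the first region, and at least $\kappa$ in the second.

\subsection{Necessary Conditions}
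\begin{theorem}\label{thm:nec}
For every wiretap channel $\mathcal N$, the pair $(\CSI(\mathcal N),\CPE(\mathcal N))$ is $1$-admissible. If $\mathcal N$ is isometric, the pair is $2$-admissible.
\end{theorem}
The proof, in Section~\ref{sec:nec}, is short and uses standard arguments.

\begin{remark}
In particular, $\CSI$ is convex, and time division is available under interception. The disconnected boundary in \cite{LP} is a feature of the inner bound computed there.
\end{remark}

\subsection{General Wiretap Channels}
Our main results are the two converses to Theorem~\ref{thm:nec}.
\begin{theorem}\label{thm:gen}
Let $(\mathcal R(f),\mathcal R(g))$ be $1$-admissible, and let $\epsilon>0$. There is a wiretap channel $\mathcal N$ such that
\begin{equation}
\dist\big(\CSI(\mathcal N),\mathcal R(f)\big)\le\epsilon
\quad\text{and}\quad
\dist\big(\CPE(\mathcal N),\mathcal R(g)\big)\le\epsilon .
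\end{equation}
Hence, the closure of the set of all pairs $(\CSI(\mathcal N),\CPE(\mathcal N))$ is the set of $1$-admissible pairs.
\end{theorem}

\subsection{Isometric Wiretap Channels}
\begin{theorem}\label{thm:iso}
Let $(\mathcal R(f),\mathcal R(g))$ be $2$-admissible. There is an isometric wiretap channel $\mathcal N$ such that
\begin{equation}
\dist\big(\CSI(\mathcal N),\mathcal R(f)\big)\le8
\quad\text{and}\quad
\dist\big(\CPE(\mathcal N),\mathcal R(g)\big)\le8 .
\end{equation}
Hence, the closure of the set of rescaled pairs $(t\,\CSI(\mathcal N),t\,\CPE(\mathcal N))$, with $t>0$ and $\mathcal N$ isometric, is the set of $2$-admissible pairs.
\end{theorem}
Both theorems are proved in Section~\ref{sec:real}.

\subsection{Examples}
The following pairs are $2$-admissible. Each is realized by an isometric channel up to an error that does not grow with $R_0$.
\begin{enumerate}[1)]
\item Let $g(x)=2(R_0-x)$ and $f(x)=\min\{\frac32R_0-x,\,g(x)\}$. Time division is optimal under loss. Under interception, it falls short by $R_0/4$ excess bits at $R=R_0/2$. Thus the advantage over time division, observed in \cite{LP} for the passive model, can belong to the interception model instead.
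\item Let $f(x)=g(x)=2(R_0-x)+\sqrt{R_0^2-x^2}$. The boundary is strictly curved, and interception costs nothing along it.
\item Keep the last $g$, and let $f(x)=R_0-x$. The passive region is unchanged, but entanglement that may be intercepted is now useless.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:nec}}\label{sec:nec}
\subsection{Coding Theorems (Previous Work)}
We use two known results throughout.
\begin{enumerate}[(F1)]
\item Let $\CE(\mathcal N)=\max I(F;B)$, where the maximum is over input states on $FA$. This quantity is additive under tensor products. Every smaller rate is achievable with reliable entanglement assistance and vanishing maximal error, when secrecy is not required \cite{BSST}.
\item Consider classical-quantum channels $z\mapsto\omega^z_{\tilde B}$ and $z\mapsto\omega^z_{\tilde E}$, and let $Z$ be uniform. Every rate below $I(Z;\tilde B)-I(Z;\tilde E)$ is achieved by stochastic encoders such that the maximal error, and the maximal trace distance of Eve's state from a constant state, tend to zero \cite{Devetak,CWY,BCDFW}.
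\end{enumerate}

\subsection{Converse Bounds}
Consider a sequence of codes with rates $(R,R')$ whose error and security level tend to zero. Let $U=(M,M')$ be a uniform message pair. Purify the state of $UG_BA^n$ by a system $F'$ that contains a copy of $U$, and put $F=UG_BF'$.

\begin{lemma}\label{lem:conv}
Let $\kappa=1$, or let $\kappa=2$ and $\mathcal N$ be isometric. In both models,
\begin{align}
nR&\le I(M;B^n)-I(M;E^n)+o(n),\label{eq:c1}\\
n(\kappa R+R')&\le I(F;B^n)+o(n).\label{eq:c2}
\end{align}
Under interception, we also have
\begin{equation}
n(R+R')\le I(U;B^n|G_B)-I(U;E^n|G_B)+o(n).\label{eq:c3}
\end{equation}
\end{lemma}
\begin{proof}
The encoder does not act on $G_B$, so $I(U;G_B)=0$. Fano's inequality and data processing give $nR\le I(M;B^n)+o(n)$ and $n(R+R')\le I(U;B^n|G_B)+o(n)$. The Alicki--Fannes inequality \cite{AF}, which here involves only the size of the message set, gives $I(M;E^n)=o(n)$. Under interception, it also gives $I(U;E^n|G_B)=o(n)$. This proves \eqref{eq:c1}, \eqref{eq:c3}, and \eqref{eq:c2} for $\kappa=1$.

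If $\mathcal N$ is isometric, the state of $FB^nE^n$ is pure. Therefore,
\begin{equation}
I(F';B^n|UG_B)=I(F';B^n|E^n)\ge I(M;B^n|E^n)\ge I(M;B^n)-I(M;E^n)\ge nR-o(n).
\end{equation}
Adding $I(UG_B;B^n)\ge n(R+R')-o(n)$ yields \eqref{eq:c2} for $\kappa=2$.
\end{proof}
For $R'=0$ and $\kappa=2$, \eqref{eq:c2} is the known bound of secret key by half the mutual information \cite{Christandl}.

\subsection{Admissibility}
A pair $(\mathcal A,\mathcal B)$ of nonempty subsets of the quadrant is $\kappa$-admissible if and only if:
\begin{enumerate}[(i)]
\item both sets are compact, convex, and closed under decreasing a coordinate;
\item $\mathcal A\subseteq\mathcal B$, and the two sets have the same projection on the $R$-axis;
\item $(R,R')\in\mathcal A$ implies $(0,R+R')\in\mathcal A$, and $(R,R')\in\mathcal B$ implies $(0,\kappa R+R')\in\mathcal B$.
\end{enumerate}
Indeed, the upper boundary of a compact convex planar set is continuous and concave, and a concave function that is maximal at $0$ is nonincreasing. Conditions (i)--(iii) are preserved under dilations and under limits in $\dist$. We verify them for $(\CSI,\CPE)$. See \cite{Pereg} for related properties without secrecy.

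(i) The regions are closed by definition. By \eqref{eq:c2} and (F1), they satisfy
\begin{equation}
\kappa R+R'\le\CE(\mathcal N).\label{eq:CEbound}
\end{equation}
Restricting a message set decreases its rate. For convexity, use two codes on consecutive blocks, with independent entangled states. For fixed messages, Eve's state is a product over the two blocks, with or without Bob's shares. So the errors and the security levels at most add.

(ii) Tracing out $G_B$ in \eqref{eq:security} gives $\CSI\subseteq\CPE$. Given a code for the passive model, Alice can fix $m'$, prepare $G_AG_B$ herself, and discard $G_B$. Nothing is left to intercept, so $(R,0)\in\CSI$.

(iii) Under interception, declare the pair $(m,m')$ to be the excess message. In the passive model, Alice and Bob measure additional maximally entangled pairs to obtain a key. Alice encrypts $m'$ with a one-time pad and sends it using (F1). Eve's state does not depend on $m'$. Hence $(0,\CE(\mathcal N))\in\CPE$, and \eqref{eq:CEbound} completes the proof. \qed

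\section{Proof of Theorems~\ref{thm:gen} and~\ref{thm:iso}}\label{sec:real}
Fix $\kappa\in\{1,2\}$, a $\kappa$-admissible pair $(\mathcal R(f),\mathcal R(g))$, and $p\in(0,1]$. We construct a channel $\mathcal N$, isometric when $\kappa=2$ and $p=1$, such that
\begin{equation}
\dist\big(\CSI(\mathcal N),p\mathcal R(f)\big)\le8p
\quad\text{and}\quad
\dist\big(\CPE(\mathcal N),p\mathcal R(g)\big)\le8p .
\label{eq:goal}
\end{equation}
Theorem~\ref{thm:iso} is the case $\kappa=2$, $p=1$. For Theorem~\ref{thm:gen}, take $\kappa=1$ and $p\le\epsilon/8$, and apply \eqref{eq:goal} to the given pair dilated by $1/p$. The statements on closures then follow from Theorem~\ref{thm:nec}, because admissibility is preserved under dilations and limits.

\subsection{A Subadditive Measure (Previous Work)}
Define
\begin{equation}
\Sigma(\mathcal N)=\sup\,[I(U;B|W)-I(U;E|W)]=\sup\,[\Delta(W)-\Delta(UW)],
\qquad \Delta(W)=H(BW)-H(EW),
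\end{equation}
where the supremum is over all input states on $UWA$, with arbitrary quantum systems $U$ and $W$. For isometric channels, this expression comes from the theory of symmetric side channels \cite{SSW}. Brand\~ao and Oppenheim \cite{BO} connected it with interception. The supremum of $\Delta$ is the completely coherent information of \cite{CLS}. We need only that
\begin{equation}
\Sigma(\mathcal N)\le\CE(\mathcal N),\qquad
\Sigma(\mathcal N_1\otimes\mathcal N_2)\le\Sigma(\mathcal N_1)+\Sigma(\mathcal N_2).
\label{eq:sigma}
\end{equation}
The first inequality follows from $I(U;B|W)\le I(UW;B)$. For the second, apply the identity
$H(B_1B_2W)-H(E_1E_2W)=\Delta_1(B_2W)+\Delta_2(E_1W)$
to $W$ and to $UW$, and subtract.

\subsection{Guaranteed Information}
For an integer $r\ge0$, let $q=2^r$. We define a channel $\mathcal S_r$ with a register $X$ of dimension $q^2$.

If $\kappa=1$, the channel measures $X$ in the standard basis and gives the result to Bob. Eve receives nothing.

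If $\kappa=2$, the input also contains a shield $S$ of dimension $q$. The channel draws a uniformly random function $h:[1:q^2]\to\mathbb Z_q^2$ and announces it to both receivers. Its isometry is
\begin{equation}
\ket x_X\ket\psi_S\mapsto\sum_h\sqrt{\Pr(h)}\;
\underbrace{\ket h\ket x_X}_{\text{Bob}}\otimes
\underbrace{\ket h\,\sigma_{h(x)}\ket\psi_S}_{\text{Eve}} .
\end{equation}

\begin{lemma}\label{lem:S}
Without assistance, $\mathcal S_r$ carries $2r$ bits with no error, while Eve's output is constant. Furthermore, $\CE(\mathcal S_r)\le2\kappa r$ and $\Sigma(\mathcal S_r)\le2r+2$.
\end{lemma}
\begin{proof}
For $\kappa=1$, this follows from \eqref{eq:sigma}. Let $\kappa=2$. The inputs $\ket x\bra x\otimes\pi_S$ prove the first claim. The second holds because $h$ is independent of the input, so that $I(F;B)\le2\log|X|$.

If $F'$ purifies $UWA$, then $-\Delta(UW)=\Delta(F')$. It therefore suffices to prove $\Delta(W)\le r+1$ for every input $\rho_{XSW}$. By continuity, assume that it has full rank. Put
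\[
\rho_x=\bra x\rho_{XSW}\ket x,\qquad \tau_x=\Tr_S\,\rho_x,\qquad \tau=\sum_x\tau_x .
\]
Both receivers hold $h$ as a classical variable, so $\Delta(W)$ is the average over $h$ of $H(XW)-H(SW)$ at the output. Given $h$, the state of $XW$ has diagonal blocks $\tau_x$. Its entropy is at most $-\sum_x\Tr\,\tau_x\log\tau_x$. The state of $SW$ is $\sum_x\sigma_{h(x)}\rho_x\sigma_{h(x)}^\dagger$, and its average entropy is
\begin{align}
&-\mathbb E\sum_x\Tr\,\rho_x\log\Big(\rho_x+\sum_{y\ne x}\sigma_{h(x)}^\dagger\sigma_{h(y)}\rho_y\sigma_{h(y)}^\dagger\sigma_{h(x)}\Big)\nonumber\\
&\qquad\ge-\sum_x\Tr\,\rho_x\log\Big(\rho_x+\pi_S\otimes\sum_{y\ne x}\tau_y\Big)
\ge-\sum_x\Tr\,\tau_x\log\big(q\tau_x+\tau/q\big).
\end{align}
The first inequality uses operator concavity of the logarithm, the independence of $h(x)$ and $h(y)$, and \eqref{eq:twirl}. The second uses operator monotonicity and $\rho_x\le q\,\identity_S\otimes\tau_x$, which also follows from \eqref{eq:twirl}. Since $D(\omega\|\eta)\ge-\log\Tr\,\eta$ for a state $\omega$, we obtain
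\begin{equation*}
\Delta(W)\le-D\Big(\bigoplus_x\tau_x\,\Big\|\,\bigoplus_x(q\tau_x+\tau/q)\Big)\le\log(2q)=r+1 .\qedhere
\end{equation*}
\end{proof}

\subsection{Excess Information Under Loss}
For an integer $u\ge0$, let $\mathcal P_u$ be the public channel with isometry $\ket x\mapsto\ket x_B\ket x_E$, $x\in[1:2^u]$. Its two marginals are the same noiseless classical channel. Thus,
\begin{equation}
\Sigma(\mathcal P_u)=0,\qquad\CE(\mathcal P_u)=u .\label{eq:P}
\end{equation}

\subsection{Excess Information Under Interception}
Let $s\ge0$ be an integer, let $\ell\ge4^s$ be a power of $4$, and put $d=3\ell$. A \emph{particle} is a copy of $\mathbb C^d$. A \emph{port} consists of $\ell$ particles restricted to the antisymmetric subspace $\wedge^\ell\mathbb C^d$. Fix a map $k:\mathbb Z_\ell\to\mathbb Z_{2^s}^2$ that takes every value equally often.

The channel $\mathcal K_s$ takes a data system $Q$ of dimension $2^s$ and $\ell$ ports $T_j$, $j\in\mathbb Z_\ell$. It selects $j$ uniformly and applies $\sigma_{k(j)}$ to $Q$. Bob receives $Q$ and the first particle of port $j$, in a register $Y$. He is not told $j$. Eve receives $j$ and all the other particles. Formally, the isometry is
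\begin{equation}
\frac1{\sqrt\ell}\sum_j\ket j_E\otimes\sigma_{k(j)}\otimes V_j ,
\end{equation}
where the isometry $V_j$ distributes the particles as described.

The next three lemmas give a secure rate under interception, a nearly equal upper bound on $\CE$, and a bound on unassisted transmission.

\subsubsection{Secure transmission}
Let $\ket\Omega$ be a unit vector spanning $\wedge^d\mathbb C^d$. Its marginal on any $b$ particles is maximally mixed on $\wedge^b\mathbb C^d$. For every $j$, take a copy of $\ket\Omega$ and divide its particles into three groups of $\ell$, called $T_j$, $G_j$ and $G_j'$. Write $G=(G_j)_j$ and $G'=(G_j')_j$. Let $Q\hat Q$ be maximally entangled. Bob's share is $\hat QG$, and Alice holds the rest. To send a letter $z\in\mathbb Z_{2^s}^2$, she applies $\sigma_z$ to $Q$, transmits $Q$ and the ports, and discards $G'$.

\begin{lemma}\label{lem:K1}
For uniform $Z$, we have $I(Z;B\hat QG)\ge2s-1$ and $I(Z;E\hat QG)\le1$.
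\end{lemma}
\begin{proof}
Let $\omega$ be the pure state of $\hat QGG'BE$ for $z=0$. Applying $\sigma_z$ to the input $Q$ is equivalent to applying its transpose to $\hat Q$. By \eqref{eq:twirl}, the two quantities in the lemma equal $I(\hat Q;BG)_\omega$ and $I(\hat Q;EG)_\omega$.

We have
\begin{equation}
\omega_{\hat QQYG}=\frac1\ell\sum_j\Phi_{k(j)}\otimes\tau_j ,
\end{equation}
where the $\Phi_k$ are orthogonal maximally entangled states. The state $\tau_j$ is maximally mixed on $\wedge^{\ell+1}\mathbb C^d$ in the registers $YG_j$, and independently maximally mixed on $\wedge^\ell\mathbb C^d$ in each other $G_i$. Let $N=d\binom d\ell^{\ell}$. Then $\tau_j$ is a normalized projector of rank $\nu N$, where
\[
\nu=\frac{\binom d{\ell+1}}{d\binom d\ell}=\frac2{3(\ell+1)} .
\]
For $i\ne j$, we have $\Tr\,\tau_i\tau_j=1/N$, because both states have the marginal $\pi_Y$. Hence,
\[
\Tr\,\omega_{YG}^2\le\frac1{\ell\nu N}+\frac1N\le\frac2{\ell\nu N}.
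\]
Let $J$ be the selected port, and $K=k(J)$. As $H(\rho)\ge-\log\Tr\,\rho^2$,
\[
H(K|YG)\le H(J|YG)=\log(\ell\nu N)-H(YG)\le1 .
\]
Orthogonality of the $\Phi_k$ gives $H(\hat QQYG)=H(KYG)$. Also, $H(\hat Q)=s$ and $H(QYG)=s+H(YG)$. Therefore,
\[
I(\hat Q;BG)=2s-H(K|YG)\ge2s-1 .
\]
By symmetry, the same bound holds with $G'$ in place of $G$. Since $\omega$ is pure, $I(\hat Q;EG)=2H(\hat Q)-I(\hat Q;BG')\le1$.
\end{proof}

\subsubsection{Assisted capacity}
\begin{lemma}\label{lem:K2}
$\Sigma(\mathcal K_s)\le\CE(\mathcal K_s)\le2s+4$.
\end{lemma}
\begin{proof}
As $I(F;QY)\le I(F;Y)+2s$, it suffices to show that $I(F;Y)\le\log12$ for every input.

The state $\ket\Omega$ is maximally entangled between $T_j$ and the subspace $\wedge^{2\ell}\mathbb C^d$ of $G_jG_j'$. Let $\hat T$ be the tensor product of these subspaces. Let $\Xi_j$ be the sum of the $2\ell$ operators that swap $Y$ with a particle of $G_jG_j'$. On $\wedge^{2\ell}\mathbb C^d\otimes\mathbb C^d$, the projector onto $\wedge^{2\ell+1}\mathbb C^d$ is $(\identity-\Xi_j)/(2\ell+1)$, and its rank is $\binom d{2\ell}\ell/(2\ell+1)$. Thus, the normalized Choi state of the channel from the ports to $Y$ is
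\begin{equation}
\frac1{\ell^2|\hat T|}\Big(\ell\,\identity-\sum_j\Xi_j\Big).\label{eq:choi}
\end{equation}
The operator $\sum_j\Xi_j$ is the sum of the transpositions of one particle with all the others, that is, a Jucys--Murphy element. Its eigenvalues are contents (column index minus row index) of boxes of Young diagrams \cite{OV}. By Schur--Weyl duality, only diagrams with at most $d$ rows occur. So $\sum_j\Xi_j\ge(1-d)\identity$, and \eqref{eq:choi} is at most
\[
\frac{d(\ell+d-1)}{\ell^2}\,\pi_{\hat T}\otimes\pi_Y\le12\,\pi_{\hat T}\otimes\pi_Y .
\]
In other words, 12 times the constant channel with output $\pi_Y$, minus the channel to $Y$, is completely positive. Every output therefore satisfies $\rho_{FY}\le12\rho_F\otimes\pi_Y$, and $I(F;Y)\le D(\rho_{FY}\|\rho_F\otimes\pi_Y)\le\log12$.
\end{proof}

\subsubsection{Transmission without assistance}
\begin{lemma}\label{lem:K3}
Apply $\mathcal K_{s_1}\otimes\dots\otimes\mathcal K_{s_n}$, with a common $\ell$, to an arbitrary joint state of the inputs and a further system $X$. The output satisfies
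\begin{equation}
\log|Q^nY^n|-H(Q^nY^n|X)\le n\log13+\frac2\ell\log|Q^nX| .\label{eq:K3}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $\rho$ be any state of $b$ ports, and let $Y_t$ be the first particle of port $t$. We show that
\begin{equation}
H(Y_1\cdots Y_b)_\rho\ge b\log(d/13).\label{eq:ports}
\end{equation}
Related bounds for a fixed number of particles from a single port are given in \cite{Christiansen,Visconti}.

Embed each port in its own Fock space of $d$ modes, with annihilation operators $a_x$ and Majorana operators $\gamma_1,\dots,\gamma_{2d}$, where $a_x=(\gamma_{2x-1}+i\gamma_{2x})/2$ and $\gamma_v^2=\identity$. Write $\langle\cdot\rangle$ for expectation in $\rho$. The operator $\ket x\bra y$ on the first particle compresses to $a_x^\dagger a_y/\ell$ on the port. The $2d$ operators $\sqrt2a_x$, $\sqrt2a_x^\dagger$ are related to the $\gamma_v$ by a unitary matrix. Hence,
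\begin{equation}
\Tr\,\rho_{Y_1\cdots Y_b}^2
=\ell^{-2b}\sum_{x^b,y^b}\Big|\Big\langle\bigotimes_ta_{x_t}^\dagger a_{y_t}\Big\rangle\Big|^2
\le(2\ell)^{-2b}\sum_{v^b,w^b}\Big|\Big\langle\bigotimes_t\gamma_{v_t}\gamma_{w_t}\Big\rangle\Big|^2 .
\label{eq:purity}
\end{equation}
For $\alpha\subseteq[1:2d]$ of even size, let $\Gamma_\alpha=i^{|\alpha|/2}\prod_{v\in\alpha}\gamma_v$, with the factors in increasing order. This operator is Hermitian. Up to phases, the list of products $\gamma_v\gamma_w$ contains the identity $2d$ times, and each $\Gamma_\alpha$ with $|\alpha|=2$ twice. In both cases, the multiplicity is $2d\cdot d^{-|\alpha|/2}$. After adding nonnegative terms for the larger even sets, we bound \eqref{eq:purity} by
\begin{equation}
\Big(\frac d{2\ell^2}\Big)^b\sum_{\alpha_1,\dots,\alpha_b}d^{-\sum_t|\alpha_t|/2}\Big\langle\bigotimes_t\Gamma_{\alpha_t}\Big\rangle^2
=\Big(\frac9{2d}\Big)^b\,\Tr\big[(\rho\otimes\rho)\,\Theta^{\otimes b}\big].
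\end{equation}
Here, each factor $\Theta$ acts on the two copies of one port, and (cf.\ \cite{LB})
\[
\Theta=\sum_{|\alpha|\text{ even}}d^{-|\alpha|/2}\,\Gamma_\alpha\otimes\Gamma_\alpha
=\frac12\sum_\pm\prod_{v=1}^{2d}\Big(\identity\pm\frac i{\sqrt d}\,\gamma_v\otimes\gamma_v\Big).
\]
The operators $\gamma_v\otimes\gamma_v$ are Hermitian with eigenvalues $\pm1$, so $\|\Theta\|\le(1+1/d)^d\le e$. As $9e/2<13$, the purity is at most $(13/d)^b$. This proves \eqref{eq:ports}.

\emph{Step 2.} Now let $\rho$ be the input in the lemma, and $\omega$ the output. For a sequence of selected ports $\mathbf j\in\mathbb Z_\ell^n$, let $Y_{\mathbf j}$ denote the $n$ selected particles, and let $\sigma_{\mathbf j}$ be the unitary applied to $Q^n$. Averaging over uniform $\mathbf j$,
\[
\omega_{Y^nQ^nX}=\mathbb E\,\sigma_{\mathbf j}\,\rho_{Y_{\mathbf j}Q^nX}\,\sigma_{\mathbf j}^\dagger,
\qquad
\pi_{Y^nQ^n}\otimes\rho_X=\mathbb E\,\sigma_{\mathbf j}(\pi_{Y^n}\otimes\rho_{Q^nX})\sigma_{\mathbf j}^\dagger .
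\]
The left-hand side of \eqref{eq:K3} is the relative entropy between these two states. By joint convexity, it is at most $n\log d-\mathbb E\,H(Y_{\mathbf j}|Q^nX)_\rho$.

The $\ell$ shifts $\mathbf j+(c,\dots,c)$, $c\in\mathbb Z_\ell$, select each of the $n\ell$ ports exactly once. Let $Y_{\rm all}$ consist of the first particles of all these ports. By strong subadditivity and \eqref{eq:ports},
\[
\sum_cH(Y_{\mathbf j+(c,\dots,c)}|Q^nX)_\rho\ge H(Y_{\rm all}|Q^nX)_\rho\ge n\ell\log(d/13)-2\log|Q^nX| .
\]
Average over $\mathbf j$ and divide by $\ell$ to obtain \eqref{eq:K3}.
\end{proof}

\subsection{Channel Construction}
Alice will choose among several branches, one for each of finitely many boundary points. Her choice itself carries information. The next lemma keeps this contribution bounded, regardless of the number of branches.

\begin{lemma}\label{lem:nodes}
Let $f$ be continuous and concave on $[0,R_0]$. There is a finite set $\mathcal V_f\subseteq[0,R_0]$, containing the endpoints, such that the piecewise linear interpolant of $f$ at $\mathcal V_f$ is at least $f-1$, and
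\begin{equation}
\sum_{x\in\mathcal V_f}2^{f(x)-\lambda(x)}\le8\qquad\text{for every affine function }\lambda\ge f .
\end{equation}
\end{lemma}
\begin{proof}
By uniform continuity, finite sets with the interpolation property exist. Choose one of minimal size. The function $\phi=f-\lambda$ is concave and nonpositive. Let $x<x'<x''$ be consecutive points of the set. Since $x'$ cannot be removed, $\phi$ exceeds its chord over $[x,x'']$ by more than $1$ somewhere. If $\phi$ is monotone on this interval, it follows that $|\phi(x)-\phi(x'')|>1$. Thus, as we move away from a maximizer of $\phi$, its value drops by more than $1$ with every two points. Each side of the maximizer contributes at most $2(1+\frac12+\frac14+\cdots)=4$ to the sum.
\end{proof}

Let $i$ range over the disjoint union of $\mathcal V_f$ and $\mathcal V_g$, and let $x_i$ be the corresponding point. Set $r_i=\lfloor x_i/2\rfloor$ and
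\begin{equation}
\begin{aligned}
y_i&=f(x_i),&s_i&=\lfloor y_i/2\rfloor,&u_i&=0&&\text{for }i\text{ in }\mathcal V_f,\\
y_i&=g(x_i),&s_i&=0,&u_i&=\lfloor y_i\rfloor&&\text{for }i\text{ in }\mathcal V_g.
\end{aligned}
\end{equation}
Choose a power of $4$, $\ell$, such that $\ell\ge4^{s_i}$ and $\ell\ge8(2r_i+s_i)$ for all $i$. Define the branches
\begin{equation}
\mathcal N_i=\mathcal S_{r_i}\otimes\mathcal K_{s_i}\otimes\mathcal P_{u_i}.
\end{equation}
By Lemmas~\ref{lem:S} and~\ref{lem:K2}, together with (F1), \eqref{eq:sigma} and \eqref{eq:P},
\begin{equation}
\Sigma(\mathcal N_i)\le x_i+f(x_i)+6,\qquad\CE(\mathcal N_i)\le\kappa x_i+y_i+4 .\label{eq:branch}
\end{equation}

The input space of $\mathcal N$ is the direct sum of the input spaces of the branches (cf.\ \cite{FW}). With probability $p$, the channel measures the branch $i$, announces it to both receivers, and applies $\mathcal N_i$. Otherwise, it discards the input and announces an erasure to both.

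For $\kappa=2$ and $p=1$, every branch is isometric, and we record the announcement coherently as $\ket i_B\ket i_E$. Then $\mathcal N$ is isometric. This does not change the marginal channel to either receiver. The capacity regions and the right-hand sides in Lemma~\ref{lem:conv} depend only on these marginals, so we may treat the announcement as classical.

\subsection{Achievability}
Suppose that Alice always uses branch $i$. She sends the guaranteed message through $\mathcal S_{r_i}$ with a classical erasure code. By Lemma~\ref{lem:S}, its rate can approach $2pr_i$, and this component gives Eve only constant states.

For $i$ in $\mathcal V_f$, she sends the excess message through $\mathcal K_{s_i}$, using the letters of Lemma~\ref{lem:K1}. Apply (F2) with $\tilde B=B\hat QG$ and $\tilde E=E\hat QG$. The state of $\hat QG$ does not depend on $z$, so the erasures multiply both mutual informations by $p$. The excess rate can thus approach $p[2s_i-2]_+$, with security under interception.

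For $i$ in $\mathcal V_g$, in the passive model, she encrypts the excess message with a key obtained from the entanglement. She sends it through $\mathcal P_{u_i}$ with an erasure code, at a rate approaching $pu_i$, and feeds $\mathcal K_0$ a constant state.

Consequently, $\CSI(\mathcal N)$ contains $p([x_i-2]_+,[y_i-4]_+)$ for $i$ in $\mathcal V_f$, and $\CPE(\mathcal N)$ contains $p([x_i-2]_+,[y_i-1]_+)$ for $i$ in $\mathcal V_g$. By Theorem~\ref{thm:nec} and Lemma~\ref{lem:nodes}, for every $x\in[0,R_0]$,
\begin{equation}
p\big([x-2]_+,[f(x)-5]_+\big)\in\CSI(\mathcal N),\qquad
p\big([x-2]_+,[g(x)-2]_+\big)\in\CPE(\mathcal N).\label{eq:inner}
\end{equation}

\subsection{Converse}
Let $(R,R')$ be achievable in either model, and consider codes as in Lemma~\ref{lem:conv}. Let $L^n$ be the sequence of announcements. Define a probability distribution on the branches, and its mean, by
\begin{equation}
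w_i=\frac1{np}\sum_{t=1}^n\Pr(L_t=i),\qquad\bar x=\sum_iw_ix_i .
\end{equation}
Conditioned on $L^n$, the output is that of the product of the announced branches, applied to some joint input state.

\subsubsection{Guaranteed rate}
Let $O$ be the classical data that both receivers hold: the announcements, the functions $h$, and the outputs of the public channels. The term $I(M;O)$ cancels in \eqref{eq:c1}, so $nR\le I(M;B^n|O)+o(n)$.

Fix a value of $O$, and suppose that it has $n'$ unerased positions. The rest of Bob's output consists of the registers of the channels $\mathcal S_{r_i}$, denoted jointly by $X$, and of $Q^{n'}Y^{n'}$. The conditioning acts before the channels $\mathcal K_{s_i}$ or on other tensor factors. Hence Lemma~\ref{lem:K3} applies to the conditional state for each message. Using $H(X|M)\ge0$,
\begin{align}
I(M;XQ^{n'}Y^{n'})&\le\log|X|+\log|Q^{n'}Y^{n'}|-H(Q^{n'}Y^{n'}|XM)\nonumber\\
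&\le\log|X|+n'\big(\log13+\tfrac14\big)\le\log|X|+4n',
\end{align}
by the choice of $\ell$. Averaging over $O$ gives
\begin{equation}
R\le p(\bar x+4)+o(1).\label{eq:o1}
\end{equation}

\subsubsection{Interception}
The term $I(U;L^n|G_B)$ cancels in \eqref{eq:c3}. Given $L^n$, the remaining difference is at most $\Sigma$ of the product of the announced branches. By \eqref{eq:sigma}, \eqref{eq:branch} and the concavity of $f$,
\begin{equation}
R+R'\le p\sum_iw_i\Sigma(\mathcal N_i)+o(1)\le p\big(\bar x+f(\bar x)+6\big)+o(1).\label{eq:o2}
\end{equation}

\subsubsection{Passive eavesdropper}
Write $I(F;B^n)=I(F;L^n)+I(F;B^n|L^n)$. The erasure pattern is independent of $F$. So the first term is at most the entropy of $L^n$ given this pattern, which is at most $npH(w)$ by subadditivity and concavity. We bound the second term by (F1) and \eqref{eq:branch}. Then \eqref{eq:c2} gives
\[
\kappa R+R'\le p\Big(\kappa\bar x+H(w)+\sum_iw_iy_i+4\Big)+o(1).
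\]
Every affine $\lambda\ge g$ also satisfies $\lambda\ge f$. By Jensen's inequality and Lemma~\ref{lem:nodes},
\[
H(w)+\sum_iw_iy_i-\lambda(\bar x)=\sum_iw_i\log\frac{2^{y_i-\lambda(x_i)}}{w_i}\le\log(8+8)=4 .
\]
The infimum of $\lambda(\bar x)$ over these functions is $g(\bar x)$. Thus,
\begin{equation}
\kappa R+R'\le p\big(\kappa\bar x+g(\bar x)+8\big)+o(1).\label{eq:o3}
\end{equation}

\subsubsection{Distance between the regions}
Pass to a subsequence of blocklengths along which $\bar x$ converges, and use the same symbol for the limit. Write $(R,R')=p(x,y)$ and $x_-=[x-4]_+$. By \eqref{eq:o1}, $x_-\le\bar x\le R_0$. Under interception, \eqref{eq:o2} and Definition~\ref{def:adm}(c) give $x+y\le x_-+f(x_-)+6$, and hence $y\le f(x_-)+6$. In the passive model, \eqref{eq:o3} gives $y\le g(x_-)+8$ in the same way.

Every achievable pair is therefore within $8p$ of $p\mathcal R(f)$ or $p\mathcal R(g)$, respectively. Together with \eqref{eq:inner}, this proves \eqref{eq:goal}. \qed

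\section{Summary and Discussion}
We have determined which pairs of capacity regions arise under interception and loss: up to closure for general wiretap channels, and to within 8 bits for isometric ones. In this sense, the passive region tells us only two things about the interception region. It contains that region, and it fixes the largest guaranteed rate. Any further relation that survives limits must rely on the structure of the channel. If the channel is only assumed to be isometric, the same holds for relations that survive limits and rescaling.

The two models also differ in their exchange rates. For isometric channels under loss, the factor of two familiar from superdense coding is a lower bound along the entire boundary. Under interception, the best universal lower bound is one.

Several questions remain. We do not know whether every $1$-admissible pair is attained exactly, or whether the constant in Theorem~\ref{thm:iso} can be made arbitrarily small. Our channels have very large dimension, so further constraints are to be expected at fixed dimension. In particular, our results do not determine the regions of the amplitude damping channel.

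\end{document}
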